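# Finite-time extinction of a damped Timoshenko beam with distinct wave speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks whether viscous dampers alone can bring a nonuniform Timoshenko cantilever to rest in finite time. We show that they can, for suitably shaped short beams. Among beams whose shear and bending speeds differ at every point, an example with parameters in $W^{1,p}$ exists if and only if $p<3$. In the same class, a prescribed ratio $\neq1$ of the two travel times occurs for some $p>1$ if and only if it is rational. For arbitrary wave speeds, a beam with $W^{2,1}$ parameters and absolutely continuous damping always has infinitely many eigenvalues. The required shape is computed to leading order in an example.

## I. Introduction

Vibrations of thick beams are commonly suppressed by dampers placed along the span and at the tip. Mattioni, Wu and Le Gorrec [1] study a Timoshenko cantilever with both kinds of damper and with absolutely continuous parameters. Their Lyapunov function gives an explicit bound $Me^{-wt}$, which they observe to be conservative. We ask the opposite question: is the true decay rate always finite in their class, or can the beam be shaped so that every motion stops in finite time?

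A uniform string stops in finite time when the tip damper matches its impedance; see [2]. Singular distributed damping can have the same effect [3]. For the Timoshenko beam, tip dampers give exponential stability [4]. Arbitrary rates [5] and finite-time stability [6] have been obtained with controllers that use the whole state. Balakrishnan [7] reported an empty spectrum at a critical gain for smart-beam models of Timoshenko type. As far as we know, the mechanism there is that of the matched string.

The closest spectral work is by Lunyov and Malamud [8], [9]. They reduce the beam to a $4\times4$ Dirac-type system. Under conditions on the dampers and the coefficients they prove that the root vectors are complete, which excludes extinction in those cases.

The difficulty is that the coupling between shear and bending reflects waves even when both tip dampers are matched. We show that the profile of the beam can cancel these reflections exactly. Suppose that the two speeds differ at every point, and let $T_1,T_2$ be the travel times. If $T_1/T_2=n_1/n_2$ in lowest terms, put
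$$N_0=n_1+n_2,\qquad N=\begin{cases}N_0,&N_0\text{ odd},\\ 2N_0,&N_0\text{ even}.\end{cases}$$

* For each rational ratio $\ne1$ and each $1\le p<N/(N-2)$, there are short beams in the class of [1], with constant speeds and $W^{1,p}$ parameters, that are at rest after time $2(T_1+T_2)$ (Theorem III.5).
* Conversely, extinction with $W^{1,p}$ parameters, $p>1$, forces $p<3$ and a rational ratio. Every prime power dividing $N_0$ must be less than $2p/(p-1)$ (Theorem III.8).

Without any assumption on the speeds, $W^{2,1}$ parameters never give extinction (Theorem III.3). The converse uses a version of the Poisson formula for resonances [10] and Szegő's periodicity argument for finitely valued sequences [11], [12].

Section II collects the tools. Section III contains the results, their proofs and an example. Section IV lists the cases left open.

## II. Preliminaries

### A. Spaces of Laplace transforms

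We identify a measure $\mu$ on $\mathbb R$ with $\hat\mu(s)=\int e^{-st}d\mu(t)$, so that convolution is written as a product. The finite measures on $[\alpha,\beta]$, with the total variation norm, form the space $\mathcal M[\alpha,\beta]$.

Let $\sigma>0$ and $1\le p<\infty$. We denote by $\mathcal A$ the Banach algebra of real measures with norm $\int e^{\sigma t}d|\mu|$. Their transforms are defined on $\operatorname{Re}s=-\sigma$. The space $\mathcal L\subset\mathcal A$ consists of the functions $\kappa$ with $e^{\sigma t}\kappa\in L^1\cap L^p$, normed accordingly. A subscript $h$ indicates support in $(-\infty,h]$. By Young's inequality, multiplication is continuous from $\mathcal A_h\times\mathcal L_{h'}$ to $\mathcal L_{h+h'}$.

For $0<\alpha\le1$, the function $(-s)^{-\alpha}$ is the transform of $|t|^{\alpha-1}\mathbf 1_{t<0}/\Gamma(\alpha)$. Hence
$$(-s)^{-\alpha}\in\mathcal L_0\ \text{ if }(1-\alpha)p<1,\qquad \|1/s\|_{\mathcal A}=1/\sigma. \tag{1}$$

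### B. First-order systems with a spectral parameter

Consider on $[0,L]$ the matrix equation
$$Y'=(s\Lambda+V)Y,\qquad Y(0)=I, \tag{2}$$
where $\Lambda=\operatorname{diag}(\lambda_k)$ is real and absolutely continuous, and $V\in L^1$. Integrals of coefficients written without limits are over $[0,L]$.

**Lemma II.1.**

i) The entries of $Y(L)$ belong to $\mathcal M[-\int\max_k\lambda_k,-\int\min_k\lambda_k]$. They depend analytically on $V\in L^1$, and their norms are bounded in terms of $\|V\|_1$.

ii) Suppose that $\lambda_k$ is everywhere strictly the largest (smallest) entry of $\Lambda$. Then $e^{-\int(s\lambda_k+V_{kk})}Y(L)$ tends to the $k$-th coordinate projection as $\operatorname{Re}s\to+\infty$ ($-\infty$). The limit is uniform in $\operatorname{Im}s$ and for $V$ in compact subsets of $L^1$.

iii) If $\Lambda=\operatorname{diag}(\tau,-\tau)$ with $\tau>0$, and $V\in L^p$, then $Y(L)-\operatorname{diag}(e^{\int(s\lambda_k+V_{kk})})$ has an $L^p$ density that depends analytically on $V\in L^p$.

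*Proof.* By successive approximation, an entry of $Y(L)$ is a sum over index paths $k_0,\dots,k_n$ of the terms
$$\int_{0<\xi_1<\dots<\xi_n<L}\ \prod_{m=1}^nV_{k_mk_{m-1}}(\xi_m)\,\exp\Big(s\sum_{m=0}^n\int_{\xi_m}^{\xi_{m+1}}\lambda_{k_m}\Big)\,d\xi_1\cdots d\xi_n,$$
where $\xi_0=0$ and $\xi_{n+1}=L$. Each term is the transform of a measure on the stated interval, of norm at most $\|V\|_1^n/n!$. This proves i).

The constant paths at $k$ sum to $e^{\int(s\lambda_k+V_{kk})}$. Dominated convergence for the other paths gives ii), and the uniformity in $V$ follows from i).

In iii), a nonconstant path has a variable $\xi_m$ in which the phase has derivative $\pm2\tau(\xi_m)$. Integrate in this variable first and apply Minkowski's inequality in the others. The resulting density has $L^p$ norm $O(\|V\|_p\|V\|_1^{n-1}/(n-1)!)$, which is summable over all paths. ∎

The $2\times2$ minors of $Y$ solve a system of the form (2), with diagonal entries $s(\lambda_k+\lambda_l)+V_{kk}+V_{ll}$, $k<l$. The lemma therefore applies to them as well.

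We also use a standard change of variables. Write $V=V_0+W$, where $W$ is absolutely continuous and $W_{kl}\equiv0$ unless $\lambda_k-\lambda_l$ is nowhere zero. Set $S_{kl}=W_{kl}/(\lambda_l-\lambda_k)$ for these entries and $S_{kl}=0$ otherwise. For small $u\in\mathbb C$, let $Y_u$ solve (2) with potential $V_0+uR_u$, where
$$R_u=(I+uS)^{-1}(VS-SV_0-S').$$
Since $S\Lambda-\Lambda S=W$, substitution gives
$$Y(L)=(I+uS(L))\,Y_u(L)\,(I+uS(0))^{-1}\quad\text{for }u=1/s. \tag{3}$$

## III. Main result

### A. The damped beam and its characteristic function

We consider
$$\begin{aligned}
&\rho w_{tt}=(K(w_\xi-\phi))_\xi-\gamma w_t,\\
&I_\rho\phi_{tt}=(EI\phi_\xi)_\xi+K(w_\xi-\phi)-\delta\phi_t,\\
&w=\phi=0\quad\text{at }\xi=0,\\
&K(w_\xi-\phi)=-k_1w_t,\quad EI\phi_\xi=-k_2\phi_t\quad\text{at }\xi=L.
\end{aligned}\tag{4}$$
Throughout, $\rho,I_\rho,K,EI>0$ and $\gamma,\delta\ge0$ are absolutely continuous on $[0,L]$, and $k_1,k_2\ge0$. The beam is *of class* $W^{m,p}$ if $\rho,I_\rho,K,EI\in W^{m,p}(0,L)$. The model of [1] is the case $\gamma,\delta>0$, $k_1=\gamma(L)$, $k_2=\delta(L)$. We give the tip conditions the dissipative sign, as the energy balance in [1] requires.

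In the port-Hamiltonian variables $z=(\rho w_t,I_\rho\phi_t,w_\xi-\phi,\phi_\xi)$, system (4) reads $\dot z=\mathcal Jz$. The operator $\mathcal J$ has compact resolvent and generates a contraction semigroup on $L^2(0,L;\mathbb C^4)$ with the energy norm [1], [13]. The beam is *finite-time stable* if $e^{t\mathcal J}=0$ for some $t$.

Define the inverse speeds, the impedances and the travel times by
$$\tau_1=\sqrt{\rho/K},\quad \tau_2=\sqrt{I_\rho/EI},\quad Z_1=\sqrt{\rho K},\quad Z_2=\sqrt{I_\rho EI},\quad T_j=\textstyle\int\tau_j,$$
and let $T=T_1+T_2$. The speeds are *separated* if $\tau_1-\tau_2$ has no zero on $[0,L]$. Put
$$a_j=\frac{Z_j'}{2Z_j},\qquad b=\frac12\sqrt{\frac{Z_1}{Z_2}},\qquad d_1=\frac{\gamma}{2Z_1},\qquad d_2=\frac{\delta}{2Z_2}.$$

Let $v=(w_t,\phi_t)$, $Q=(K(w_\xi-\phi),EI\phi_\xi)$ and $y_j^\pm=Z_j^{-1/2}Q_j\pm Z_j^{1/2}v_j$. For $y=(y_1^+,y_2^+,y_1^-,y_2^-)$, the equation $\mathcal Jz=sz$ becomes $y'=(s\Lambda+V)y$. Here $\Lambda=\operatorname{diag}(\tau,-\tau)$, $\tau=\operatorname{diag}(\tau_1,\tau_2)$ and
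$$V=\begin{bmatrix}d_1&b&-a_1-d_1&-b\\-b&d_2&-b&-a_2-d_2\\ d_1-a_1&-b&-d_1&b\\-b&d_2-a_2&-b&-d_2\end{bmatrix}.$$
We denote the $2\times2$ blocks by $V^{++},V^{+-}$, and so on. Note that $V^{--}=-M^\top$ with $M=V^{++}$, and that $V^{+-}$ is symmetric.

The boundary conditions are $y(0)\in\operatorname{ran}B$ and $Cy(L)=0$, where
$$B=\begin{bmatrix}I\\ I\end{bmatrix},\qquad C=\begin{bmatrix}I&-r\end{bmatrix},\qquad r=\operatorname{diag}\Big(\frac{k_j-Z_j(L)}{k_j+Z_j(L)}\Big).$$
Set $\Theta_j=e^{T_js+\int d_j}$ and $\Theta=\Theta_1\Theta_2$. The eigenvalues of $\mathcal J$ are the zeros of
$$D=\Delta/\Theta,\qquad \Delta=\det(CY(L)B).$$
The Cauchy–Binet formula and Lemma II.1 for the minors give
$$D\in\mathcal M[0,2T],\qquad \lim_{s\to+\infty}D=1,\qquad\lim_{s\to-\infty}\Theta\Delta=\det r. \tag{5}$$

Let $\Phi$ solve $\Phi'=(s\tau+M)\Phi$ with $\Phi(0)=I$, and put $\Omega=(\Phi\Phi^\top)^{-1}$. Then $\det\Phi(L)=\Theta$.

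**Lemma III.1.** Let $\nu\in\mathbb R^2$. If $\nu^\top\Omega(L)\nu$ has a limit as $|s|\to\infty$ on the imaginary axis, then $\nu=0$.

*Proof.* Lemma II.1, applied to $\Phi^{-\top}$, shows that the entries of $\Phi(L)^{-1}$ are real measures supported in $t>0$. We have $\nu^\top\Omega(L)\nu=g_1^2+g_2^2$ with $g=\Phi(L)^{-1}\nu$. By Wiener's theorem, a measure whose Fourier transform has a limit at infinity has no atom outside the origin. So $g_1^2+g_2^2$ has no atoms.

Taking the atomic part of a measure respects convolution. The squares of the atomic parts of $g_1$ and $g_2$ therefore sum to zero. Both parts are real for real $s$, so both vanish. The atomic part of $\Phi(L)^{-1}$ has determinant $1/\Theta\neq0$, and hence $\nu=0$. ∎

**Proposition III.2.** The following are equivalent:

i) $\mathcal J$ has finitely many eigenvalues;

ii) $D\equiv1$;

iii) $e^{t\mathcal J}=0$ for $t\ge2T$;

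iv) the beam is finite-time stable.

They imply $r=0$, that is, $k_j=Z_j(L)$.

*Proof.* Clearly iii) implies iv), and iv) implies i). Under i), Hadamard's theorem makes $D$ a polynomial times an exponential, and (5) gives ii).

Assume ii). For $\xi<\xi'$, put $B_\xi=Y(\xi)B$ and $C_{\xi'}=CY(L)Y(\xi')^{-1}$. The Green matrix of the boundary problem is $-B_\xi(CY(L)B)^{-1}C_{\xi'}$. The adjugate of a $2\times2$ matrix $A$ is $JA^\top J^\top$, where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. So the Green matrix equals
$$-\Delta^{-1}\,[B_\xi JB_\xi^\top]\,[Y(\xi')Y(\xi)^{-1}]^\top\,[C_{\xi'}^\top J^\top C_{\xi'}].$$
The outer brackets are linear in the minors of the transition matrices over $[0,\xi]$ and $[\xi',L]$. By Lemma II.1, the product of the three brackets is $O(e^{T|\operatorname{Re}s|})$. For $\xi>\xi'$ we exchange the two ends, which preserves $|\Delta|$ because $\det Y=1$.

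The resolvent is thus entire and $O(\max\{1,e^{-2T\operatorname{Re}s}\})$. The Paley–Wiener–Schwartz theorem, applied to $\langle e^{t\mathcal J}z,\tilde z\rangle$, gives iii).

Finally, ii) and (5) give $\det r=0$, so $r=\pm\nu\nu^\top$ with $\nu$ real. On the imaginary axis,
$$Y(L)=\operatorname{diag}(\Phi(L),\Phi(L)^{-\top})+o(1).$$
This follows from (3) when $V^{+-}$ and $V^{-+}$ are absolutely continuous, and in general by approximating these blocks in $L^1$. Therefore $1=D=1\mp\nu^\top\Omega(L)\nu+o(1)$, and Lemma III.1 gives $r=0$. ∎

From now on we may assume $r=0$. For a splitting $V=V_0+W$ as in Section II-B, put
$$C_u=C(I+uS(L)),\qquad B_u=(I+uS(0))^{-1}B,\qquad\Delta_u=\det(C_uY_u(L)B_u).$$
Then $\Delta=\Delta_u$ at $u=1/s$. The right block of $C_u$ is $u\Sigma$, where $\Sigma=S^{+-}(L)$. Lemma II.1 ii) gives, uniformly for $u$ in a small disc,
$$\lim_{\operatorname{Re}s\to-\infty}\Theta\Delta_u=u^2\det\Sigma\,(1+O(u)). \tag{6}$$

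### B. Smooth beams

**Theorem III.3.** Every beam of class $W^{2,1}$ has infinitely many eigenvalues, whatever its wave speeds and tip dampers.

*Proof.* Suppose not. Then $D\equiv1$ and $r=0$. Since $V$ is absolutely continuous, we may take $V_0=\operatorname{diag}(M,-M^\top)$. The matrix $\Sigma$ is then real and symmetric, with $\Sigma_{12}=b(L)/(\tau_1(L)+\tau_2(L))\neq0$. Expansion in $u$ gives
$$\Delta_u/\Theta=1+uF(s)+u^2H(s,u),\qquad F=c+\operatorname{tr}(\Sigma\,\Omega(L))+\int\operatorname{tr}(R_0^{+-}\Omega).$$
Here $c$ is a constant and $H(\cdot,u)$ is bounded in $\mathcal M[0,2T]$. The identity $D\equiv1$ reads
$$sF(s)=-H(s,1/s). \tag{7}$$

Let $s\to-\infty$. Since $\Omega=O(e^{2|s|\int\max_j\tau_j})$ and $\int\max_j\tau_j<T$, the product $\Theta^2F$ decays exponentially. By (6) and the maximum principle in $u$, $\Theta^2H(s,1/s)\to\det\Sigma$. Thus (7) gives $\det\Sigma=0$, and $\Sigma=\pm\nu\nu^\top$ with $0\neq\nu\in\mathbb R^2$.

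Now let $|s|\to\infty$ on the imaginary axis. Then $F\to0$ by (7). The matrix $\Omega$ is bounded, and its differential equation gives $s(\tau_k+\tau_l)\Omega_{kl}=-\Omega_{kl}'+O(1)$. Integration by parts and density show that $\int g\,\Omega\to0$ for every $g\in L^1$. Hence $\nu^\top\Omega(L)\nu$ converges, contrary to Lemma III.1. ∎

### C. Separation of the two waves

**Lemma III.4.** Let the beam be of class $W^{1,p}$, with separated speeds and $r=0$. Take $V_0=V|_{b=0}$. Then
$$\Delta_u/\Theta=f_1f_2-u^2e^{-2Ts}U,\qquad f_j=1+\hat\kappa_j+ug_j. \tag{8}$$
Here $\kappa_j\in L^p(0,2T_j)$, while $g_j\in\mathcal M[0,2T_j]$ and $U\in\mathcal M[-2T,0]$ are analytic in $u$ near $0$. For $u=0$, the mass of $U$ at $t=0$ is
$$U_\infty=e^{-2\int(d_1+d_2)}\Big(\frac{b(L)}{\tau_1(L)+\tau_2(L)}\Big)^2>0. \tag{9}$$

*Proof.* Each row and each column of $C_u$, $V_0+uR_u$ and $B_u$ belongs to wave 1 or to wave 2. Call an entry *mixed* if its row and column belong to different waves.

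All mixed entries vanish at $u=0$. Changing the sign of all of them amounts to changing the sign of the variables of wave 2, which leaves $\Delta_u$ unchanged. Deleting them therefore changes $\Delta_u$ by $O(u^2)$ in $\mathcal M[-T,T]$.

After deletion, the determinant is a product of two factors $\Theta_jf_j$, each coming from a $2\times2$ system with diagonal $\pm s\tau_j$. Lemma II.1 i) and iii) give the stated form of $f_j$, and (8) defines $U$.

Deletion turns $C_u$ into $[I\ \ 0]$, so $\Theta^2f_1f_2\to0$ as $s\to-\infty$. For the present splitting,
$$\Sigma=\frac{b(L)}{\tau_1(L)+\tau_2(L)}\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Now (9) follows from (6). ∎

Finite-time stability is thus equivalent to the identity
$$f_1f_2=1+s^{-2}e^{-2Ts}U\qquad(u=1/s). \tag{10}$$
The two waves must share the zeros of the right side between them.

### D. Construction of finite-time stable beams

We shall write the right side of (10), up to invertible factors, as $1+x^N$ and factor this polynomial.

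**Theorem III.5.** Let $L>0$, let $\tau_1\ne\tau_2$ be positive constants with rational ratio, and let $1\le p<N/(N-2)$. There is $\varepsilon_0>0$ with the following property. Given $0<\varepsilon<\varepsilon_0$ and absolutely continuous $d_1,d_2\ge0$ with $\|d_j\|_p<\varepsilon_0$, there is a finite-time stable beam of class $W^{1,p}$ with these $\tau_j,d_j$ and with $Z_1(0)/Z_2(0)=\varepsilon^2$.

In particular, one may have $\gamma=\delta=0$. One may also have $\gamma,\delta>0$ with $k_1=\gamma(L)$ and $k_2=\delta(L)$, as in [1].

*Proof.* Regard $a=(a_1,a_2)$ and $d=(d_1,d_2)$ in $L^p(0,L;\mathbb R^2)$, and $\varepsilon\in\mathbb R$, as free variables. Set
$$b(\xi)=\frac\varepsilon2\exp\int_0^\xi(a_1-a_2).$$
By Lemma II.1, the terms $\kappa_j,g_j,U$ in (8) are analytic in $(a,d,\varepsilon,u)$ near the origin. They are even in $\varepsilon$. The mixed entries are divisible by $\varepsilon u$, so $U=\varepsilon^2U_1$ with $U_1$ analytic. At the origin, the mass of $U_1$ at $t=0$ is $c_0=\frac14(\tau_1+\tau_2)^{-2}$.

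For large $\sigma$, (1) allows us to substitute $u=1/s\in\mathcal L_0$ in the power series in $u$. We obtain analytic maps
$$(a,d,\varepsilon)\mapsto f_j-1\in\mathcal L_{2T_j},\qquad (a,d,\varepsilon)\mapsto U_1\in\mathcal A_0.$$
At the origin, $\|U_1-c_0\|_{\mathcal A}\to0$ as $\sigma\to\infty$. Fix $\sigma$ so that this norm is less than $c_0/2$. Then $\log U_1\in\mathcal A_0$ is analytic near the origin.

For $d=0$ and $\varepsilon=0$, the series in the proof of Lemma II.1 gives
$$f_j=1-\int_0^La_j(\xi)e^{-2\tau_j\xi s}d\xi+O(\|a\|_p^2)\quad\text{in }\mathcal L_{2T_j}. \tag{11}$$

The integers $m_j=NT_j/T$ have sum $N$ and are not both odd. Grouping conjugate roots, we can write
$$1+x^N=P_1(x)P_2(x),\qquad \deg P_j=m_j,\quad P_j(0)=1,$$
with real polynomials $P_j$. Put $\varepsilon=\eta^N$. For $h=(h_1,h_2)\in\mathcal L_0^2$, define
$$x=\eta^2(-s)^{-2/N}e^{-2Ts/N}\exp\frac{\log U_1-h_1-h_2}{N}.$$
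By (1) and the assumption on $p$, we have $x\in\mathcal L_{2T/N}$. Hence $P_j(x)-1\in\mathcal L_{2T_j}$, and
$$\mathcal F_j(a,h,d,\eta)=f_j-e^{h_j}P_j(x),\qquad j=1,2,$$
defines an analytic map into $\mathcal L_{2T_1}\times\mathcal L_{2T_2}$ that vanishes at the origin.

By (11), its derivative in $(a,h)$ at the origin has components
$$(a_j,h_j)\mapsto-\int_0^La_j(\xi)e^{-2\tau_j\xi s}d\xi-h_j.$$
This is an isomorphism from $L^p(0,L)\times\mathcal L_0$ onto $\mathcal L_{2T_j}$. Indeed, $a_j$ prescribes the density on $(0,2T_j)$, and $h_j$ prescribes it on $(-\infty,0)$. The implicit function theorem yields a solution $(a,h)$ of $\mathcal F_1=\mathcal F_2=0$ for all small $(d,\eta)$.

For $\eta>0$, set $Z_1=\varepsilon^2e^{2\int_0^\xi a_1}$ and $Z_2=e^{2\int_0^\xi a_2}$, and define the beam by
$$\rho=\tau_1Z_1,\quad K=\frac{Z_1}{\tau_1},\quad I_\rho=\tau_2Z_2,\quad EI=\frac{Z_2}{\tau_2},\quad\gamma=2d_1Z_1,\quad\delta=2d_2Z_2,\quad k_j=Z_j(L).$$
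It is of class $W^{1,p}$. Since $s^{-2}e^{-2Ts}U=e^{h_1+h_2}x^N$, equation (8) gives
$$D=e^{h_1+h_2}\big(P_1(x)P_2(x)-x^N\big)=e^{h_1+h_2}.$$
Thus $D-1$ is the transform of a function supported in $t\le0$. By (5) it is also supported in $t\ge0$. So $D\equiv1$, and Proposition III.2 applies.

To obtain the model of [1], choose $d_j$ smooth, positive and small in $L^p$, with $d_j(L)=1/2$. ∎

### E. Necessary conditions

Consider a finite-time stable beam of class $W^{1,p}$, $1<p<\infty$, with separated speeds. Put $q=p/(p-1)$ and rescale time so that $T=1$.

Set $u=1/s$ in (8) and work in $\operatorname{Re}s\le-\sigma+2$, with $\sigma$ large. In this half-plane:

* the functions $F_j=e^{2T_j(s+\sigma)}f_j$ are bounded, analytic and real on the real axis;
* $f_j\to1$ along each vertical line;
* $U\to U_\infty$ uniformly as $\operatorname{Re}s\to-\infty$.

By (10), $f_1f_2=1+e^{-2\zeta}$ with $\zeta=s+\log(-s)-\frac12\log U$. Increasing $\sigma$, we have $|\zeta'-1|\le\frac12$ by Cauchy's estimate, so $\zeta$ is bi-Lipschitz. The zeros of $f_1f_2$ solve $\zeta\in i\pi(\mathbb Z+\frac12)$ and are simple. By Rouché's theorem, all but finitely many of them are $s_n$ and $\bar s_n$, $n\ge n_*$, where
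$$s_n=s_n^0+o(1),\qquad s_n^0=i\pi n-\log n+c,\qquad c=\log(\sqrt{U_\infty}/\pi). \tag{12}$$
Choose $\sigma$ so that no zero lies on $\operatorname{Re}s=-\sigma$. Let $\chi(n)=1$ if $n\ge n_*$ and $f_1(s_n)=0$, and let $\chi(n)=0$ for all other integers.

**Lemma III.6.** Assume $p\le2$. There is $G\in L^p(0,1)$ with the following property. Fix $\psi_0\in C_c^\infty(-1,1)$ and $t_0$. For $1\le\ell\le\log X$ with $[t_0-1/\ell,t_0+1/\ell]\subset[0,2/3]$, put
$$\psi(t)=\psi_0(\ell(t-t_0)),\qquad \Psi(z)=\int\psi(t)e^{zt}dt.$$
Then, as $X\to\infty$, uniformly in $\ell$ and in $X\le n\le2X$,
$$\sum_{k\in\mathbb Z}\chi(n+k)\Psi(i\pi k)=c_n+o(1),\qquad\sum_{X\le n\le2X}|c_n|^q=O\big(X^{q(t_0+1/\ell)}\|\psi G\|_p^q\big). \tag{13}$$

*Proof.* Integration by parts gives
$$|\Psi(z)|+|\Psi'(z)|=O\big(\ell^{-1}(1+|z|/\ell)^{-4}\max\{1,e^{2\operatorname{Re}z/3}\}\big). \tag{14}$$

For large integers $m$, consider the rectangle $-m\le\operatorname{Re}s\le-\sigma$, $|\operatorname{Im}s|\le\pi(m+\frac12)$. Unit discs centred on its top, bottom and left sides stay at distance at least $\frac12$ from the zeros. So $|f_1f_2|$ is bounded below on these discs. The upper bounds on both factors then give $\log|f_1|=O(|s|)$ there. By the gradient estimate for harmonic functions, $f_1'/f_1=O(|s|)$ on the three sides.

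Apply the residue theorem to $\Psi(s-s_n^0)f_1'/f_1$, let $m\to\infty$ and integrate by parts. With the sum over the zeros in $\operatorname{Re}s<-\sigma$, we get
$$\sum_{f_1(s)=0}\Psi(s-s_n^0)=-\frac1{2\pi i}\int_{\operatorname{Re}s=-\sigma}\log f_1(s)\,\Psi'(s-s_n^0)\,ds. \tag{15}$$
We take the continuous branch of $\log f_1$ that vanishes at $+i\infty$. It is bounded on the line.

On the left of (15), the zeros other than $s_{n+k}$, $|k|\le\sqrt X$, contribute $O(X^{2/3}\ell^3X^{-3/2})$ by (14). For $|k|\le\sqrt X$ we have $s_{n+k}-s_n^0=i\pi k+o(1)$ uniformly. By (14) again, the left side of (15) is the first sum in (13) up to $o(1)$.

For the right side, write $\kappa_1$ as a smooth compactly supported function plus a remainder $\kappa_*$ with $\|\kappa_*\|_{\mathcal A}<\frac12$. Then $\hat\kappa=\log(1+\hat\kappa_*)$ belongs to $\mathcal L$, and $\log f_1=\hat\kappa+O(1/|s|)$ as $\operatorname{Im}s\to+\infty$. Splitting the line at $\operatorname{Im}s=X$, we see from (14) that replacing $\log f_1$ by $\hat\kappa$ costs $O(X^{-1/3})$. By Fourier inversion, the remaining term is
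$$c_n=\int\psi(t)G(t)\,n^te^{-i\pi nt}dt,\qquad G(t)=-te^{-ct}\kappa(t).$$
Expand $n^t=X^t\sum_{m\ge0}(t\log(n/X))^m/m!$. The Hausdorff–Young inequality, applied to each term, gives the bound in (13). ∎

**Lemma III.7.** There is an integer $P\ge1$ such that, for all but $O(X^{3/4})$ positive integers $n\le X$, the sequence $k\mapsto\chi(n+k)$ agrees on $|k|\le n^{1/4}$ with a $P$-periodic sequence $\chi_n$ of zeros and ones whose mean is $T_1$.

*Proof.* Decreasing $p$ if necessary, assume $p\le2$.

*Periodicity.* Choose $\varphi\in C_c^\infty(0,\frac1{2q})$ equal to $1$ on some interval. By Runge's theorem, there is a polynomial equal to $1$ at the origin and of modulus at most $\frac12$ at the points $e^{i\pi t}$, $|t|\le1$, where $\varphi(t)\neq1$. Let $A(z)=\sum_{k=0}^mA_kz^k$ be a high power of it. Then $A_0=1$, and $(1-\varphi(t))A(e^{i\pi t})$ is as small as we wish in $C^1[-1,1]$. We arrange that its Fourier coefficients have absolute sum at most $\frac14$.

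Apply Lemma III.6 to $\psi(t)=\frac12\varphi(t)A(e^{i\pi t})$, with $t_0=1/\ell=1/(4q)$. For all but $O(X^{1/2})$ integers $n\in[X,2X]$, we get
$$\Big|\chi(n)+\sum_{k=1}^mA_k\chi(n-k)\Big|<\frac12.$$
At such $n$, the value $\chi(n)$ is a fixed function of the preceding $m$ values. This recursion has $2^m$ states. If it holds throughout $[n-2^m,n+P]$, with $P=(2^m)!$, then $\chi(n+P)=\chi(n)$. Each failure of this equality affects $O(X^{1/4})$ of the windows in the statement. Summing over dyadic intervals gives the bound $O(X^{3/4})$.

*Mean.* Write the zeros of $f_j$ in $\operatorname{Re}s<-\sigma$ as $-\sigma-x_\alpha+i\omega_\alpha$. Let $\mathcal I_j$ be the Poisson integral of $\log|f_j|$ over $\operatorname{Re}s=-\sigma$. It is bounded and tends to zero along vertical lines. Dividing $F_j$ by its Blaschke product, and using $\frac12\log\frac{1+t}{1-t}\ge t$ for $0\le t<1$, we obtain for $s=-\sigma-x+i\omega$ with $x>0$
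$$\log|F_j(s)|\le\mathcal I_j(s)-\sum_\alpha\frac{2xx_\alpha}{x^2+x_\alpha^2+(\omega-\omega_\alpha)^2}. \tag{16}$$

Suppose that $\chi_n$ has mean $\theta$ for infinitely many $n$. Take $j=1$, $x=1$ and $\omega=\pi n$. The left side of (16) tends to $-2T_1$. By (12), the sum is at least
$$(1+o(1))\sum_{|k|\le n^{1/4}}\chi_n(k)\frac{2\log n}{\log^2n+\pi^2k^2}\longrightarrow2\theta.$$
Hence $\theta\le T_1$. The same argument for $j=2$ gives $1-\theta\le T_2$, so $\theta=T_1$. There are only finitely many possible means, so the mean is $T_1$ for all large $n$ at which $\chi_n$ is defined. ∎

**Theorem III.8.** Let a beam of class $W^{1,p}$, $1<p<\infty$, have separated speeds and be finite-time stable. Then:

i) $T_1/T_2$ is rational, and every prime power dividing $N_0$ is less than $2p/(p-1)$;

ii) $p<3$;

iii) if $p\ge2$, then $T_1/T_2$ is $2$ or $1/2$.

*Proof.* By Lemma III.7, $T_1$ is rational. Its reduced denominator is $N_0$.

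*Step 1: the case $p\le2$ of i).* Let $\Pi_n(z)=\sum_{k=0}^{P-1}\chi_n(k)z^k$. For a divisor $m\ge2q$ of $P$, use Lemma III.6 with $t_0=2/m$, $\ell=\log X$ and $\psi_0(0)=1$. Since $qt_0\le1$ and $\|\psi G\|_p\to0$, we have $\sum|c_n|^q=o(X)$. When $\chi_n$ is defined, (14) and Poisson summation give
$$\sum_k\chi(n+k)\Psi(i\pi k)=\frac2P\,\Pi_n(e^{2\pi i/m})+o(1).$$
There are finitely many possible polynomials $\Pi_n$. So $\Pi_n(e^{2\pi i/m})=0$ for all but $o(X)$ integers $n\in[X,2X]$.

Choose $n$ for which this holds for all such divisors $m$. Then $\Pi_n$ is divisible in $\mathbb Z[z]$ by the product of the corresponding cyclotomic polynomials. If $m$ is a power of a prime $l$, the $m$-th cyclotomic polynomial equals $l$ at $z=1$. Thus $\Pi_n(1)=PT_1$ contains one factor $l$ for each power of $l$ that divides $P$ and is at least $2q$. The power of $l$ in the reduced denominator of $\Pi_n(1)/P$ is therefore less than $2q$.

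*Step 2: a bound valid for every $p$.* Averaging over blocks of length $P$ in Lemma III.7 gives $\sum_{1\le n\le X}(\chi(n)-T_1)=O(X^{3/4})$. Take $s=-\sigma-x$ with $x\to+\infty$. By (12), (16) and summation by parts,
$$\log|F_2(s)|\le O(1)-\sum_{n\ge1}(1-\chi(n))\frac{4x\log n}{x^2+\pi^2n^2}=-2T_2\log x+O(1).$$
Here we used that the weights sum to $2\log x+O(1)$, and that their successive differences are $O(n^{-2}\log 2n)$ uniformly in $x$.

On the other hand, (8) and Hölder's inequality near $t=2T_1$ give $F_1(s)=o(x^{-1/q})$. By (10), $x^2F_1F_2$ has a nonzero limit. Hence $2T_2+1/q<2$. Exchanging the two waves, we conclude that
$$2\min\{T_1,T_2\}>1/q. \tag{17}$$

*Step 3: the case $p\ge2$.* The beam is of class $W^{1,2}$, so $N_0$ divides $6$ by Step 1. Separation of the speeds gives $T_1\ne T_2$, and hence $\min T_j$ is $\frac16$ or $\frac13$. Since $1/q\ge\frac12$, inequality (17) leaves only $\frac13$, and it then gives $p<3$. Finally, $N_0=3<2q$, so i) holds here too. ∎

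Theorems III.5 and III.8 together give the following.

**Corollary III.9.** Among beams with separated speeds:

i) a finite-time stable beam of class $W^{1,p}$, $p\ge1$, exists if and only if $p<3$;

ii) a given ratio $T_1/T_2\ne1$ occurs for such a beam with some $p>1$ if and only if it is rational;

iii) if $N_0$ is a power of an odd prime, that ratio occurs in class $W^{1,p}$ if and only if $p<N_0/(N_0-2)$.

The same statements hold within the model of [1].

**Remark 1.** A beam made of one material, with a fixed shear factor, has constant speeds. Its impedances $Z_1,Z_2$ are proportional to the area and to the moment of inertia of the cross-section. Theorem III.5 therefore only requires shaping the section. Small $\varepsilon$ means that the beam is short compared with its depth.

**Remark 2.** Some restriction on slenderness is unavoidable. Take the two solutions of the eigenvalue equation with $v(0)=0$ and $Q(0)=I$. Their minors
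$$\mu_0=[v_1,v_2],\quad\mu_1=[Q_1,v_2],\quad\mu_2=[v_1,Q_2],\quad\mu_3=[Q_1,v_1]=[v_2,Q_2],\quad\mu_4=[Q_1,Q_2]$$
satisfy
$$\mu_0'=\frac{s\mu_1}K+\frac{s\mu_2}{EI},\qquad\mu_1'=(\rho s+\gamma)\mu_0+\frac{s\mu_4}{EI},\qquad\mu_3'=\mu_1,$$
$$\mu_2'=(I_\rho s+\delta)\mu_0+2\mu_3+\frac{s\mu_4}K,\qquad\mu_4'=(\rho s+\gamma)\mu_2+(I_\rho s+\delta)\mu_1.$$
All their Taylor coefficients in $s$ are therefore nonnegative. Finite-time stability means that $\mu_4+k_1\mu_2+k_2\mu_1+k_1k_2\mu_0=e^{Ts}$ at $\xi=L$. Comparing the coefficients of $s^2$ gives
$$\int_0^L\rho(\xi)\int_0^\xi\frac{(\xi-\xi')^2}{EI(\xi')}\,d\xi'\,d\xi\le\frac{T^2}2.$$
This fails when a fixed profile is stretched to a sufficiently large length.

**Example 1.** Let $L=1$, $\tau_1=2$, $\tau_2=1$ and $\gamma=\delta=0$. Then $N=3$, $P_1=1-x+x^2$, $P_2=1+x$ and $c_0=1/36$.

For $a=0$, the mixed entries of $R_u$ are $O(\varepsilon^3)$. So $U_1$ at the origin comes from $C_u$ and $B_u$ alone, and it is a combination of $1,e^{2s},e^{3s},e^{4s},e^{6s}$. To leading order, the density of $x$ on $t>0$ is therefore
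$$\frac{(\varepsilon/6)^{2/3}}{\Gamma(2/3)}(2-t)^{-1/3}\,\mathbf 1_{t<2}.$$
Solving $\mathcal F_1=\mathcal F_2=0$ to first order in $\eta^2$ gives, uniformly in $\xi$,
$$\log\frac{K(\xi)}{K(0)}=\alpha\big[1-(1-2\xi)_+^{2/3}\big]+O(\varepsilon^{4/3}),\qquad\log\frac{EI(\xi)}{EI(0)}=-\alpha\big[1-(1-\xi)^{2/3}\big]+O(\varepsilon^{4/3}),$$
where $\alpha=2(\varepsilon/3)^{2/3}/\Gamma(5/3)$.

To this order, the area increases up to midspan and the moment of inertia decreases up to the tip. Each ends with a singularity of exponent $2/3$, which lies in $W^{1,p}$ exactly for $p<3$. Every motion of the exact beam vanishes for $t\ge6$.

## IV. Conclusions

The class of damped Timoshenko beams studied in [1] contains beams that come to rest in finite time, although none of its smooth members does. For separated speeds the critical regularity is $W^{1,3}$, and regularity $W^{1,p}$ with any $p>1$ forces commensurable travel times.

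Three cases are not settled here: irrational ratios in class $W^{1,1}$; speeds that meet, for parameters rougher than $W^{2,1}$; and the exact exponent for a given rational ratio when $N_0$ is not a power of an odd prime.
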